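# Finding the Kernel That Mislabels the Fewest Tokens in Human–LLM Coauthored Text

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM-generated tokens in a coauthored document can be located by smoothing token-level detection scores and thresholding the result. Lu et al. (2026) analyze this procedure through the mean squared error of the smoothed score. We ask which smoothing weights mislabel the fewest tokens. Let $n=4\sigma^2/\Delta^2$, where $\Delta$ is the gap between the two mean scores and $\sigma$ is the noise level. For Gaussian scores and long segments, the best linear rule mislabels $c_\star n$ tokens per segment, to within one token. Here $c_\star=(\int_0^\infty\bar\Phi^{1/2})^2\approx0.850$ and $\bar\Phi$ is the normal tail. The optimal kernel is unique and is not integrable. For weak scores, its error is within 23% of a lower bound for all procedures. In contrast, the error per segment of every classical kernel diverges with the segment length, even at the best bandwidth. We find its exact asymptotics and show that Lepski's rule does not remove the divergence. When only variances and correlations are controlled, our construction replaces a cube-root dependence on the segment length by a squared logarithm.

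## 1 Introduction

The detection score of a single token says little about who wrote it. Lu et al. (2026) therefore average neighboring scores with a uniform or triangular kernel, select the bandwidth by Lepski's rule, and threshold the average. Their guarantees bound the mean squared error (MSE) of this average. Their output, however, is a label for each token, and their experiments measure the area under the ROC curve (AUC).

These criteria call for different weights. A window that crosses an authorship boundary has a large bias, which MSE penalizes. Yet a symmetric window that crosses only one boundary keeps its mean on the correct side of the threshold. It can thus put some weight on distant tokens, to protect the interior of a segment, and a sharp peak at its center, to resolve the boundary. We determine the best way to divide the weight, and the cost of using a classical kernel instead.

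### 1.1 Related works

**Window rules for two-level signals.** The closest work is Pambukyan and Nersisyan (2026), who study weighted windows for a Markov chain with small switching probability $p$. For trailing windows, they show that a recent block together with a thinly spread older block attains the error of the Bayes filter to first order (their Proposition 3.5). The floor in our weights plays the role of their older block. For centered windows, which are our subject, they treat uniform weights and bound the error probability by $(1+o(1))\,np\sqrt{\pi\log(1/p)}$ (their Proposition 3.6). We remove the logarithmic factor. For documents with a minimum segment length, we also show that such a factor is unavoidable for classical kernels, and we find the optimal constant over all linear rules.

**Nonlinear segmentation.** Li et al. (2026) locate all boundaries in a coauthored text of length $L$ to within $O(n\log L)$ with high probability. An error of order $n$ per boundary is attained by the multiscale procedures of Verzelen et al. (2020) and, for Markov labels, by the local segmentation search of Kaddouri and Ndaoud (2026). These procedures are nonlinear. We attain the same order with a fixed weighted average. Our benchmark for arbitrary procedures comes from the Brownian change-point problem, whose best invariant estimator under absolute loss was studied by Paranjape and Rubin (1975).

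**Optimal weights.** Weights have been optimized for squared error (Epanechnikov, 1969), for edge detection criteria (Canny, 1986), and for nearest-neighbor classification with smooth class densities (Samworth, 2012). Our variational problem differs from these. We solve it by the Cauchy–Schwarz argument used for transition profiles in phase-field models (Modica and Mortola, 1977).

### 1.2 Contributions

- **Methodology.** We turn any tail bound for the scores into a kernel, with a finite-sample bound on the number of mislabeled tokens. The rule uses one bandwidth for the whole document.
- **Optimality.** For Gaussian scores, this kernel is optimal among all linear rules, including those with signed, asymmetric or position-dependent weights.
- **Limits of existing choices.** We find the exact asymptotic error of every classical kernel and prove lower bounds for Lepski's rule. The gap between these rules and ours also appears in AUC.

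### 1.3 Organization

Section 2 sets up the problem, and Section 3 constructs the weights. Section 4 states the results, and Section 5 concludes. The Appendix contains the proofs.

## 2 Preliminaries

**Task and setting.** Token $t\in\{1,\dots,L\}$ has a label $C_t\in\{0,1\}$, with $1$ standing for the LLM, and a score
$$S_t=\mu_{C_t}+\sigma\varepsilon_t .$$
The parameters $\mu_0<\mu_1$ and $\sigma$ are treated as known. Write
$$\Delta=\mu_1-\mu_0,\qquad \eta_0=\frac{\mu_0+\mu_1}{2},\qquad n=\frac{4\sigma^2}{\Delta^2}.$$
About $n$ tokens are needed to tell the two sources apart, and we assume $n\ge1$. For Gaussian scores, a single-token AUC of $0.60$, which is near the upper end of those reported by Lu et al., corresponds to $n\approx31$.

A *segment* is a maximal run of equal labels. We write $J$ for the number of segments, assume that each has at least $\tau$ tokens, and put $\lambda=\tau/n$.

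**Error criteria.** Let $H=\#\{t:\widehat C_t\ne C_t\}$. A document has at most $L/\tau$ segments, so we define the worst-case *error per segment* of a rule as
$$R_\tau=\limsup_{L\to\infty}\ \frac{\tau}{L}\,\max_C\ \mathbb E H .$$
The maximum is over label sequences whose segments have length at least $\tau$. We also use $1-\mathrm{AUC}$, the fraction of human–LLM token pairs that the smoothed score ranks wrongly, with ties counted as one half.

**Rules to be compared.** A rule is *linear* if $\widehat C_t=\mathbb I\{\sum_l a_{t,l}S_l\ge b_t\}$ for deterministic real coefficients. These may depend on $L$, $\tau$ and the model parameters. The main example thresholds the smoothed score
$$\widehat S_t=\frac{\sum_{l=1}^L w_{l-t}S_l}{\sum_{l=1}^L w_{l-t}}. \tag{1}$$

A *classical kernel* is a nonincreasing function $K:[0,1]\to[0,1]$ with $K(0)=K(0+)=1$. At bandwidth $k\ge1$, it gives $w_r=K(|r|/k)$ for $|r|\le k$ and $w_r=0$ otherwise. The uniform kernel is $K=1$, and the triangular kernel is $K(u)=1-u$.

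*Lepski's rule* computes (1) at bandwidths $k_1<\dots<k_M$ and surrounds each value by an interval extending $z$ standard deviations on either side. It returns the value at the largest $i$ for which the first $i$ intervals have a common point. The radii in Theorem 4.3 of Lu et al. correspond to one choice of $z$.

## 3 Method

Our weights depend on the noise through a tail bound for weighted sums. Throughout, $\|\cdot\|$ is the Euclidean norm.

**Assumption 3.1 (Tail envelope).** There is a continuous nonincreasing $Q:[0,\infty)\to(0,1]$ such that, given the labels, $\mathbb P(\langle a,\varepsilon\rangle\ge u)\le Q(u)$ for all unit vectors $a$ and all $u\ge0$.

We use three instances.

- **(G)** The $\varepsilon_t$ are independent standard normal variables. Then $Q=\bar\Phi=1-\Phi$.
- **(SG)** The $\varepsilon_t$ are conditionally $1$-sub-Gaussian martingale differences. Then $Q(u)=e^{-u^2/2}$. This covers the bounded independent scores in Theorem 4.3 of Lu et al.
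- **(FV)** The vector $\varepsilon$ is centered, and its covariance matrix has operator norm at most $1$. Then $Q(u)=1/(1+u^2)$ by Cantelli's inequality. This covers the correlated scores in Theorem 4.1 of Lu et al., with our $\sigma^2$ equal to their $2\kappa\sigma^2$.

A *profile* is a continuous nonincreasing function $g:[0,\infty)\to(0,\infty)$ whose primitive $F(x)=\int_0^xg$ tends to infinity. After rescaling, $F(x)$ will bound from below the standardized margin of a token at distance $x$ from a boundary. Let $U>0$ be the margin required in the interior of a segment. Put $x_U=F^{-1}(U)$ and
$$A=\int_0^{x_U}g(x)^2\,dx,\qquad B=\int_0^{x_U}Q(F(x))\,dx .$$
The quantity $A$ measures the variance that the profile uses, and $B$ counts its errors near a boundary.

> **Algorithm 1 (Token labeling with a profile)**
>
> **Input:** scores $S_1,\dots,S_L$, a profile $g$, a margin $U$, and an integer $k>nU^2/2$.
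>
> 1. Set $\beta=nU^2/(2k)$ and $h=nA/\{2(1-\beta)\}$.
> 2. Set $\tilde g(x)=\max\{g(x)\,\mathbb I\{x\le x_U\},\ Uh/k\}$ for $0\le x\le k/h$, and $\tilde g(x)=0$ for $x>k/h$.
> 3. Set $w_r=\int_{(r-1/2)/h}^{(r+1/2)/h}\tilde g(|x|)\,dx$ for $r\in\mathbb Z$.
> 4. Compute $\widehat S_t$ by (1).
>
> **Output:** $\widehat C_t=\mathbb I\{\widehat S_t\ge\eta_0\}$ for $t=1,\dots,L$.

The weights are symmetric, nonincreasing in $|r|$, and supported on $|r|\le k$. The error per segment will be about $nAB$, which tells us how to choose the inputs.

- **The optimal profile.** By the Cauchy–Schwarz inequality and the substitution $u=F(x)$,
$$AB\ge I(U)^2,\qquad\text{where } I(U)=\int_0^U\sqrt{Q(u)}\,du. \tag{2}$$
Equality holds, with $A=B=I(U)$, for the profile $g_Q$ defined by
$$F'=\sqrt{Q(F)},\qquad\text{that is,}\qquad F^{-1}(u)=\int_0^u Q(v)^{-1/2}\,dv. \tag{3}$$
Under (G), we call this profile $g_\star$ and set
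$$c_\star=\Big(\int_0^\infty\sqrt{\bar\Phi(u)}\,du\Big)^2\approx0.850 .$$
L'Hôpital's rule applied to (3) gives $g_\star(x)\sim1/(x\sqrt{\log x})$ as $x\to\infty$.

- **A simple substitute.** The *harmonic profile* $g(x)=1/(1+x)$ has $A\le1$. Under (G), it has $B\le\int_0^\infty\bar\Phi(u)e^u\,du=\sqrt e\,\Phi(1)-\tfrac12\approx0.887$. For large $U$ and small $\beta$, its central weights are close to $1/(|r|+2\sigma^2/\Delta^2)$.

- **The bandwidth.** The value of $k$ enters the error bound only through $\beta$. Under (G) or (SG), one can take $U=\sqrt{2\log L}$ and $k=\lceil n\log^2L\rceil$. This choice serves all documents with $\tau\ge2k$ at once.

## 4 Theory

We first bound the error of Algorithm 1 (Theorem 4.1) and show that no linear rule improves on it (Theorem 4.3). We then analyze classical kernels (Theorem 4.5) and Lepski's rule (Theorem 4.6), and finally turn to AUC (Corollary 4.7).

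**Theorem 4.1 (Number of mislabeled tokens).** Suppose Assumption 3.1 holds. For every label sequence with $\tau\ge2k$, Algorithm 1 satisfies
$$\mathbb EH\le J\Big(\frac{nAB}{1-\beta}+1\Big)+L\,Q(U).$$
If the labels instead form a symmetric Markov chain with switching probability $p$, then for $k<t\le L-k$,
$$\mathbb P(\widehat C_t\ne C_t)\le p\Big(\frac{nAB}{1-\beta}+1\Big)+Q(U)+2k^2p^2 .$$
When $Q$ is convex, the term $+1$ can be dropped from both bounds.

**Corollary 4.2.** Run Algorithm 1 with the profile $g_Q$.

- Under (G), with $U=\sqrt{2\log L}$ and $n\log L<k\le\tau/2$,
$$\mathbb EH\le\frac{c_\star\,nJ}{1-(n\log L)/k}+\frac12 .$$
- Under (SG), with the same $U$ and $k$,
$$\mathbb EH\le\frac{\pi\, nJ}{1-(n\log L)/k}+J+1 .$$
- Under (FV), with $U^2=\lambda/\log\lambda$ and $k=\lfloor\tau/2\rfloor$,
$$R_\tau\le\big(\tfrac14+o(1)\big)\,n\log^2\lambda\qquad\text{as }\lambda\to\infty .$$
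- For Markov labels, take $U=2\sqrt{\log(1/p)}$ and $k=\lceil n\log^2(1/p)\rceil$. As $p\to0$ with $n$ fixed, the error probability is at most $(1+o(1))\,c_\star np$ under (G), and at most $(1+o(1))(\pi n+1)p$ under (SG).

In the first two bounds, a segment costs a fixed multiple of $n$ errors however long it is. The last bound removes the factor $\sqrt{\log(1/p)}$ from the centered-window bound of Pambukyan and Nersisyan. Our main theorem shows that the constant $c_\star$ is sharp and that it determines the kernel.

**Theorem 4.3 (The optimal kernel).** Suppose (G) holds.

(a) As $\lambda\to\infty$, uniformly in $n\ge1$,
$$c_\star n-1-O\big(n\lambda^{-1/4}\big)\ \le\ \inf_{\text{linear rules}}R_\tau\ \le\ c_\star n+O\Big(\frac{n\log\lambda}{\lambda}\Big).$$
The upper bound is attained by Algorithm 1 with the profile $g_\star$.

(b) Let $n,\lambda\to\infty$. Consider finitely supported symmetric weights $w\ge0$, nonincreasing in $|r|$, for which thresholding (1) gives $R_\tau/n\to c_\star$. Put $h=n\sqrt{c_\star}/2$. Then the function $x\mapsto w_{\lfloor hx+1/2\rfloor}$, scaled to have the same $L^2(0,\infty)$ norm as $g_\star$, converges to $g_\star$ in $L^2(0,\infty)$.

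The next proposition limits what can be gained from bandwidth selection, segmentation, or any other use of the scores. It rests on the classical single change-point calculation, and we include it only as a benchmark.

**Proposition 4.4 (Arbitrary rules).** Under (G), as $n,\lambda\to\infty$, every rule satisfies $R_\tau\ge(\log2-o(1))\,n$.

Since $c_\star/\log 2\approx1.226$, a fixed weighted average is within 23% of this bound. Classical kernels are not within any constant factor of it.

In the next two theorems, $n$ is fixed and $\tau\to\infty$. The bandwidths and $z$ may depend on $\tau$ but not on $L$. The threshold is common to all tokens of a document, but it may be chosen from the scores and even from the true labels. The lower bounds therefore cover the clustering threshold of Lu et al.

**Theorem 4.5 (Classical kernels).** Let $K$ be a classical kernel, and put $\gamma_K=\int_0^1K^2\big/\int_0^1K$.

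(a) Under (G), the infimum of $R_\tau$ over bandwidths and thresholds equals
$$(1+o(1))\ \gamma_K\, n\,\sqrt{\frac{\log\lambda}{\pi}} .$$

(b) There is $c_K>0$ with the following property for all large $\tau$. For every bandwidth, some i.i.d. noise satisfying (FV) gives $R_\tau\ge c_K\,n\lambda^{1/3}$ for every choice of threshold.

The uniform kernel has $\gamma_K=1$, and the triangular kernel has $\gamma_K=2/3$. With both optimally tuned, the triangular kernel thus makes asymptotically two thirds as many errors. This agrees with the ranking that Lu et al. generally observe in their ablation study. Part (b) should be compared with the bound of order $n\log^2\lambda$ in Corollary 4.2, which holds for every noise satisfying (FV).

**Theorem 4.6 (Lepski's rule).** Suppose (G) holds and the kernel is uniform or triangular. There is an absolute constant $c>0$ such that the following holds for all large $\tau$. For every grid with $k_{i+1}\ge2k_i$ and $k_M\le\tau/2$, every $z>0$, and every choice of threshold,
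$$R_\tau\ge c\,n\sqrt{\log\lambda}.$$
If the grid is *wide*, meaning that $k_1\le n$ and $k_M\ge n\log^2\lambda$, then
$$R_\tau\ge c\,n\log\lambda .$$

On a wide grid, Lepski's rule is therefore worse than the best fixed bandwidth by an unbounded factor. To avoid stopping early inside long segments, it needs $z^2$ of order at least $\log\lambda$. It then detects no bias at tokens within about $nz^2$ of a boundary, and so gives those tokens its largest bandwidth.

**Corollary 4.7 (AUC).** Suppose (SG) holds, and use the harmonic profile with $nU^2\le k\le\tau/2$. If the document has $N_0\ge1$ human tokens and $N_1\ge1$ LLM tokens, then for an absolute constant $c'$,
$$\mathbb E(1-\mathrm{AUC})\le\frac{\big(c'nJ+Le^{-U^2/10}\big)^2}{N_0N_1}.$$
Now suppose that (G) holds, all segments have length $\tau$, and $L\to\infty$. For fixed $n$ and large $\tau$, the quantity $\lambda^2\,\mathbb E(1-\mathrm{AUC})$ is

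- bounded for the harmonic profile with $U^2=10\log\lambda$;
- at least of order $\log\lambda$ for every classical kernel at every bandwidth;
- at least of order $\log^2\lambda$ for Lepski's rule on a wide grid as in Theorem 4.6.

## 5 Conclusion

We identified the smoothing weights that minimize the number of mislabeled tokens. They solve $F'=\sqrt{\bar\Phi(F)}$, and harmonic weights come within 5% of their constant. Both keep the error per segment bounded, which classical kernels and Lepski's rule cannot do.

The results have some limits. Optimality is proved for Gaussian noise, and we do not claim that the rate $\log^2\lambda$ under (FV) is optimal. Theorem 4.6 concerns deterministic radii, as in the theory of Lu et al., whereas their implementation estimates the radii. We have run no experiments on text. Because the Gaussian gaps grow slowly with $\lambda$, the gain may be small when segments are short.

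## Appendix A: Proofs

Put $\theta_t=2C_t-1$ and
$$Y_t=\frac{2(S_t-\eta_0)}{\Delta}=\theta_t+\sqrt n\,\varepsilon_t .$$
Let $d_t\ge0$ be the distance from $t$ to the nearer end token of its segment. For symmetric weights $w\ge0$ with $w_0>0$, write
$$W(d)=\sum_{|r|\le d}w_r,\qquad s=\sqrt n\,\|w\| .$$

### A.1 Proof of Theorem 4.1

First let $w$ be any such weights supported on $|r|\le k\le\tau/2$. On one side of $t$, the window lies entirely in the segment of $t$. On the other side, at least its first $d_t$ tokens do. Pairing the offsets $r$ and $-r$ gives
$$\theta_t\sum_{l=1}^Lw_{l-t}\theta_l\ge W(d_t). \tag{4}$$
An error at the threshold $\eta_0$ implies $\theta_t\sum_lw_{l-t}Y_l\le0$. Truncation at the ends of the document can only reduce the norm of the weights. Hence Assumption 3.1 gives
$$\mathbb P(\widehat C_t\ne C_t)\le Q\big(W(d_t)/s\big). \tag{5}$$

Now take the weights of Algorithm 1. Applying Cauchy–Schwarz on each cell,
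$$\|w\|^2\le\frac2h\int_0^\infty\tilde g^2\le\frac{2A}h+\frac{2U^2}{k}=\frac{4(1-\beta)}n+\frac{4\beta}n=\frac4n ,$$
so $s\le2$. Next, $\int_0^x\tilde g\ge\min\{F(x),U\}$ for every $x$. For $x\le k/h$ this follows from the first entry in the maximum defining $\tilde g$, and for $x\ge k/h$ from the second. Therefore
$$W(d)\ge2u_d,\qquad\text{where } u_d=\min\Big\{F\Big(\frac{d+1/2}{h}\Big),\,U\Big\}. \tag{6}$$

Let $f=(Q\circ F-Q(U))_+$. By (5) and (6), token $t$ is mislabeled with probability at most
$$Q(u_{d_t})=Q(U)+f\Big(\frac{d_t+1/2}h\Big).$$
The function $f$ is nonincreasing, is at most $1$, and has integral at most $B$. Thus
$$\sum_{d\ge0}f\Big(\frac{d+1/2}h\Big)\le\frac12+hB. \tag{7}$$
If $Q$ is convex, then so is $f$, because $F$ is concave and $Q$ is nonincreasing. Each midpoint value is then at most the average over its cell, and the term $\frac12$ can be dropped from (7). Each value of $d_t$ occurs at most twice in a segment, and $2hB=nAB/(1-\beta)$. Summing over $t$ proves the first bound.

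For Markov labels, the window contains two or more switches with probability at most $\binom{2k}2p^2\le2k^2p^2$. If it contains none, the conditional error is at most $Q(U)$. For each $d<k$, the event that it contains exactly one switch and that $d_t=d$ has probability at most $2p$. On this event (4) holds, so the conditional error is at most $Q(u_d)$. Applying (7) proves the second bound. ∎

### A.2 Proof of Corollary 4.2

For $g_Q$ we have $AB=I(U)^2$. This is at most $c_\star$ under (G), is at most $\pi$ under (SG), and equals $\operatorname{arsinh}^2U$ under (FV).

The function $\bar\Phi$ is convex on $[0,\infty)$ and satisfies $\bar\Phi(U)\le\frac12e^{-U^2/2}$. With $U^2=2\log L$ we have $\beta=(n\log L)/k$, and the first two bounds follow from Theorem 4.1.

In the third case, $\beta\to0$, $\operatorname{arsinh}U\sim\frac12\log\lambda$, and $\tau Q(U)\le n\log\lambda$. In the fourth, $\beta\to0$, $Q(U)\le p^2$, and $k^2p\to0$. ∎

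### A.3 A lemma on alternating labels

Let all segments have length $\tau$, and let $L\to\infty$ through multiples of $2\tau$. Let the noise be i.i.d. and symmetric. Consider a score which, away from the ends of the document, has the form $T_t=\Psi(Y_{t-k},\dots,Y_{t+k})$ for a fixed odd function $\Psi$. For an LLM segment $\Lambda$ away from the ends, define
$$\mathcal E(y)=\frac12\sum_{t\in\Lambda}\big\{\mathbb P(T_t<y)+\mathbb P(T_t<-y)\big\}.$$

**Lemma A.1.**

(i) However the threshold is chosen, $R_\tau\ge\inf_y\mathcal E(y)\ge\mathcal E(0)/2$. Moreover, $\liminf_L\mathbb E(1-\mathrm{AUC})\ge(\mathcal E(0)/\tau)^2$.

(ii) Suppose (G) holds and $T_t=\sum_lw_{l-t}Y_l$, where $w\ge0$ is symmetric, finitely supported and nonincreasing in $|r|$. Then
$$\inf_y\mathcal E(y)\ge\Sigma:=\sum_{t\in\Lambda}\bar\Phi\big(W(d_t)/s\big).$$

*Proof.* (i) Along each residue class modulo $2\tau$, the scores are stationary and finitely dependent. They therefore split into finitely many i.i.d. sequences, and their empirical distribution functions converge uniformly, almost surely. Also, $T_{t+\tau}$ has the law of $-T_t$. Let $H(y)$ be the number of errors at threshold $y$. It follows that, almost surely,
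$$\liminf_L\ \frac\tau L\inf_yH(y)\ge\inf_y\mathcal E(y).$$
Fatou's lemma gives the first inequality. The second holds because one of $y$ and $-y$ is nonnegative.

Every human token with $T_t>0$ outranks every LLM token with $T_t<0$. Each of these groups makes up a limiting fraction $\mathcal E(0)/\tau$ of its class. This gives the AUC bound.

(ii) Shift the indices, and reflect them if necessary, so that $\Lambda$ starts at $0$ and $t=d=d_t$. Then $\theta_{-1-j}=-\theta_j$, and so
$$\mathbb ET_t=\sum_{j\ge0}\theta_j\,(w_{j-d}-w_{j+d+1})\le\sum_{j\ge0}(w_{j-d}-w_{j+d+1})=W(d),$$
because each difference is nonnegative. The variable $T_t$ is normal with standard deviation $s$. It remains to use $\bar\Phi(x-v)+\bar\Phi(x+v)\ge2\bar\Phi(x)$, which holds for all $x\ge0$ and real $v$. ∎

### A.4 Proof of Theorem 4.3

Write $I=\sqrt{c_\star}$. Applying (2) to the harmonic profile shows that $I<1$.

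**Upper bound in (a).** Apply Theorem 4.1 with $g_\star$, $U^2=4\log\lambda$ and $k=\lfloor\tau/2\rfloor$. Then $J\le L/\tau$, $\beta=O(\lambda^{-1}\log\lambda)$ and $\tau\bar\Phi(U)\le n/\lambda$.

**Lower bound in (a).** Put $\ell=\lceil n\lambda^{1/2}\rceil$ and $m=\lceil n\lambda^{3/4}\rceil$. Place $\lfloor(L-\tau)/(\tau+m)\rfloor$ blocks of $m$ tokens in the document. Leave at least $\tau$ tokens before, between and after the blocks. Let the label switch once per block, after the first $\nu$ tokens of that block. The values of $\nu$ are independent across blocks and uniform on $\{0,\dots,m\}$. All resulting segments have length at least $\tau$.

Fix a token $t$ at position $i\in\{\ell,\dots,m-\ell\}$ of a block, and condition on the switches in all other blocks. Define
$$D=\sum_{\nu=0}^m\mathbb P_\nu(\widehat C_t\ne C_t).$$
If $D\ge D_0$ for all such tokens and all values of the other switches, then averaging over the labels gives
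$$R_\tau\ge\frac{\tau}{\tau+m}\cdot\frac{m-2\ell+1}{m+1}\,D_0=\big(1-O(\lambda^{-1/4})\big)D_0. \tag{8}$$

Let $U_0>0$ solve $\bar\Phi(U_0)=\lambda^{-1/2}$. We claim that every linear rule satisfies
$$D\ge nI(U_0)^2-1. \tag{9}$$
Since $I<1$, we may assume $D\le n$. By symmetry, we may also assume that the block switches from $0$ to $1$, so that $C_t=1$ exactly when $\nu<i$. Each label occurs for at least $\ell$ values of $\nu$.

Write the rule as $\widehat C_t=\mathbb I\{\langle a,Y\rangle\ge b\}$. Here $a\ne0$, since a constant rule has $D\ge\ell>n$. Define
$$v_\nu=\frac{\mathbb E_\nu\langle a,Y\rangle-b}{\sqrt n\,\|a\|},\qquad\delta_\nu=v_\nu-v_{\nu-1}.$$
Each unit increase of $\nu$ flips one coordinate of $\theta$, and different increases flip different coordinates. Hence
$$\sum_{\nu=1}^m\delta_\nu^2\le\frac4n .$$

The error probability is $\bar\Phi(v_\nu)$ for $\nu<i$ and $\bar\Phi(-v_\nu)$ for $\nu\ge i$. In each of these two ranges, some error probability is at most $n/\ell\le\lambda^{-1/2}$. So some $v_\nu$ is at least $U_0$, and another is at most $-U_0$. The intervals between consecutive values of $v_\nu$ therefore cover $[-U_0,U_0]$.

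Let $\psi(u)=\bar\Phi(|u|)^{1/2}$, so that $\sum_\nu\psi(v_\nu)^2\le D$. For a standard normal $Z$ with density $\phi$, we have $\phi(u)=\mathbb E[Z\,\mathbb I\{Z>u\}]\le\bar\Phi(u)^{1/2}$. Thus $\psi$ is $\frac12$-Lipschitz. Integrating $\psi$ over the covering intervals and applying Cauchy–Schwarz,
$$2I(U_0)=\int_{-U_0}^{U_0}\psi\le\sum_{\nu=1}^m\Big(\psi(v_\nu)|\delta_\nu|+\frac{\delta_\nu^2}4\Big)\le2\sqrt{\frac Dn}+\frac1n .$$
Hence $D\ge n\,\big(I(U_0)-\frac1{2n}\big)_+^2\ge nI(U_0)^2-1$, which is (9).

Finally, $\bar\Phi(U_0+x)\le\bar\Phi(U_0)e^{-x^2/2}$ for $x\ge0$, so $I-I(U_0)\le\sqrt\pi\,\lambda^{-1/4}$. Together with (8) and (9), this proves (a).

**Part (b).** Let $g_n$ be the scaled step function, so that $\int g_n^2=\int g_\star^2=I$, and let $F_n$ be its primitive. Since $2h=nI$,
$$g_n(x)=\frac{I\sqrt n}{\|w\|}\,w_{\lfloor hx+1/2\rfloor},\qquad F_n\Big(\frac{d+1/2}h\Big)=\frac{W(d)}s .$$
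Lemma A.1 and the monotonicity of $F_n$ give
$$\frac{R_\tau}n\ge\frac2n\sum_{d<\lfloor\tau/2\rfloor}\bar\Phi\big(W(d)/s\big)\ge I\int_{1/(2h)}^{\tau/(2h)}\bar\Phi(F_n(x))\,dx .$$

Let $g$ be any weak subsequential limit of $g_n$ in $L^2$, and let $F$ be its primitive. Then $g\ge0$, $\int g^2\le I$, and $F_n\to F$ pointwise along the subsequence. Fatou's lemma gives $\int_0^\infty\bar\Phi(F)\le I$. In particular $F(x)\to\infty$, so $\int_0^\infty g\,\bar\Phi(F)^{1/2}=I$. Consequently,
$$\int_0^\infty\big(g-\bar\Phi(F)^{1/2}\big)^2\le I-2I+I=0 .$$
Thus $F$ solves (3), and $g=g_\star$. The bounded sequence $g_n$ therefore converges weakly to $g_\star$. Since the norms are equal, it converges strongly. ∎

### A.5 Proof of Proposition 4.4

We use the labels and notation of Section A.4. Inequality (8) holds for every rule. Taking $\mathbb P_i$ as the reference measure, every rule satisfies
$$D\ge\mathbb E_i\min\Big\{\sum_{j=1}^{\ell}\frac{d\mathbb P_{i-j}}{d\mathbb P_i},\ \sum_{j=1}^{\ell}\frac{d\mathbb P_{i+j}}{d\mathbb P_i}\Big\}.$$
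The two sums involve disjoint sets of tokens, so they are independent. Each has the law of $\sum_{j\le\ell}\exp\{2\mathsf B(j/n)-2j/n\}$, where $\mathsf B$ is a standard Brownian motion.

We use the identity of Dufresne (1990): the integral $\int_0^\infty e^{2\mathsf B(x)-2x}dx$ has the law of $1/(2E)$, where $E$ is standard exponential. Since $n\to\infty$ and $\ell/n\to\infty$, Riemann approximation on compact intervals and Fatou's lemma give
$$\liminf\frac Dn\ge\mathbb E\,\frac1{2\max(E_1,E_2)}=\int_0^\infty\frac{e^{-x}-e^{-2x}}x\,dx=\log2 ,$$
where $E_1,E_2$ are independent copies of $E$. The lower bound on $D$ does not depend on the token or on the other switches, so (8) completes the proof. ∎

### A.6 Proof of Theorem 4.5

Write $s_k$ for $s$ at bandwidth $k$, and put $b_k=W(k)/s_k$. By Cauchy–Schwarz, $b_k^2\le(2k+1)/n$. As $k\to\infty$, Riemann approximation gives
$$b_k^2\sim\frac{2k}{n}\,\frac{(\int K)^2}{\int K^2},\qquad s_k=n\,b_k\,\frac{\|w\|^2}{W(k)}\sim n\gamma_Kb_k .$$
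Since $W(d)\le\min\{W(k),2d+1\}$, the sum $\Sigma$ in Lemma A.1 satisfies
$$R_\tau\ge\Sigma\ge\max\Big\{\tau\bar\Phi(b_k),\ \ 2\sum_{d<\lfloor\tau/2\rfloor}\bar\Phi\Big(\frac{2d+1}{s_k}\Big)\Big\}. \tag{10}$$

**Part (a).** Put $s_\circ=n\gamma_K\sqrt{2\log\lambda}$. For the lower bound, we may assume $\Sigma\le n\log\lambda$. The first term in (10) then forces $b_k\ge(1-o(1))\sqrt{2\log\lambda}$. Hence $k\to\infty$ and $s_k\ge(1-o(1))s_\circ$. The second term increases with $s_k$, and $1\ll s_\circ\ll\tau$. It is therefore at least
$$(1-o(1))\,s_\circ\int_0^\infty\bar\Phi=(1-o(1))\,\frac{s_\circ}{\sqrt{2\pi}},$$
which is the claimed value.

For the upper bound, take the threshold $\eta_0$ and the smallest $k$ with $b_k\ge\sqrt{2\log\lambda}$. Then $k\asymp n\log\lambda$ and $s_k\sim s_\circ=o(k)$. By (5),
$$R_\tau\le2\sum_{d<k}\bar\Phi\big(W(d)/s_k\big)+\tau\bar\Phi(b_k).$$
The last term is at most $n$. Because $K(0+)=1$, we have $W(d)\sim2d+1$ uniformly for $d=O(s_k)$. By monotonicity, $W(d)/(2d+1)\ge W(k)/(2k+1)$ for all $d\le k$, and the right side tends to $\int K>0$. Dominated convergence shows that the first term is $(1+o(1))s_\circ/\sqrt{2\pi}$.

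**Part (b).** Here $c$ denotes positive constants depending only on $K$. There are three cases.

If $k\le n$, take Gaussian noise. Then $b_k\le\sqrt3$, and (10) gives $R_\tau\ge c\tau$.

If $k\ge n\lambda^{2/3}$, take Gaussian noise again. Then $s_k\ge c\sqrt{nk}$, and (10) gives $R_\tau\ge c\min\{s_k,\tau\}\ge cn\lambda^{1/3}$.

If $n<k<n\lambda^{2/3}$, let $\sqrt n\,\varepsilon_t$ take each of the values $\pm7k$ with probability $\zeta=n/(98k^2)$, and be zero otherwise. Then $\varepsilon_t$ has variance $1$. At least $ck$ offsets have $w_r\ge\frac12$. Consider the event that the window contains exactly one nonzero noise value, and that this value is negative and sits at such an offset. Its probability is at least $ck\zeta(1-2\zeta)^{2k}\ge cn/k$. On this event,
$$T_t\le2k+1-\tfrac72k<0 .$$
Lemma A.1(i) now gives $R_\tau\ge c\tau n/k\ge cn\lambda^{1/3}$. ∎

### A.7 Proof of Theorem 4.6

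We use the alternating labels of Section A.3. Here $c$ and $c'$ denote positive absolute constants. Fix $t\in\Lambda$ and put $d=d_t$. Let $w^{(i)}$ be the weights at bandwidth $k_i$, normalized to sum to one. Let $V_i=\sum_rw^{(i)}_rY_{t+r}$, with standard deviation $s_i$. Since $k_M\le\tau/2$,
$$\mathbb EV_i=\sum_{|r|\le d}w^{(i)}_r\in[0,1]. \tag{11}$$
The selected score $T_t=V_{\hat\imath}$ is an odd function of $(V_1,\dots,V_M)$ and is almost surely nonzero. Put $q_t=\mathbb P(T_t<0)$. By Lemma A.1(i), it suffices to bound $\mathcal E(0)=\sum_{t\in\Lambda}q_t$ from below. We may assume $\mathcal E(0)\le n\log\lambda$, so that
$$\min_{t\in\Lambda}q_t\le\lambda^{-1}\log\lambda. \tag{12}$$

Suppose a vector $v$ satisfies $\langle w^{(i)},v\rangle=\mathbb EV_i$ for all $i$. Replacing the mean of the window by $v$ does not change the law of $T_t$. The sign of $T_t$ is then a test between the means $v$ and $-v$, with both error probabilities equal to $q_t$. The Neyman–Pearson lemma gives
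$$q_t\ge\bar\Phi\big(\|v\|/\sqrt n\big). \tag{13}$$

**Step 1: $k_M\ge cn\log\lambda$.** Apply (13) with the true mean of the window, for which $\|v\|^2=2k_M+1$. Then use (12).

**Step 2: if $k_1\ge n$, then $\mathcal E(0)\ge c\sqrt{nk_1}$.** Suppose $2d+1\le\sqrt{nk_1}$, so that $d\le k_1$. On $\{-k_1,\dots,k_1\}$, every $w^{(i)}$ lies in the span of $1$ and $|r|$. Let $v$ be the orthogonal projection of $\mathbb I\{|r|\le d\}$ onto this span, extended by zero. By (11), this $v$ is admissible in (13).

An affine function on $\{0,\dots,k_1\}$ attains its largest modulus at an endpoint. It retains half of that modulus on at least $k_1/4$ points. Hence $\|v\|_\infty\le4\|v\|/\sqrt{k_1}$, and
$$\|v\|^2=\sum_{|r|\le d}v_r\le\frac{4(2d+1)}{\sqrt{k_1}}\,\|v\|\le4\sqrt n\,\|v\| .$$
So $q_t\ge\bar\Phi(4)$ for all these tokens, and there are at least $c\sqrt{nk_1}$ of them.

**Step 3: $z^2+k_1/n\ge2c_0\log\lambda$ for an absolute constant $c_0>0$.** If $M=1$, this is Step 1. Suppose $M\ge2$.

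Since $k_2\ge2k_1$, at least $1/12$ of $\|w^{(2)}\|^2$ lies outside the support of $w^{(1)}$. For the uniform kernel, the fraction is at least $2/5$. For the triangular kernel, it is at least $2k_2^{-3}\sum_{j\le k_2-k_1}j^2\ge1/12$. The correlation $\rho$ of $V_1$ and $V_2$ therefore satisfies $0\le\rho\le\sqrt{11/12}$.

Write the standardized versions of $V_1,V_2$ as $Z_1,Z_2$. Then $Z_1=\rho Z_2+\sqrt{1-\rho^2}\,Z'$, with $Z'$ standard normal and independent of $Z_2$. Consider the event
$$0\le Z_2\le1,\qquad Z'<-\sqrt{12}\,(2z+1+1/s_1).$$
By (11), it implies $V_1<-2zs_1$ and $V_2\ge0$. Since $s_2\le s_1$, the first two intervals are then disjoint, so $T_t=V_1<0$. Using $s_1^{-2}\le(2k_1+1)/n$, we obtain
$$q_t\ge c\exp\{-c'(z^2+k_1/n)\}\qquad\text{for every }t\in\Lambda .$$
The claim follows from (12).

**Step 4: if $z^2\ge c_0\log\lambda$, then $\mathcal E(0)\ge c\min\{n\log\lambda,\sqrt{nk_M}\}$.** Suppose
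$$2d+1\le\min\big\{\tfrac14c_0\,n\log\lambda,\ \sqrt{nk_M}\big\}.$$
By (11) and Cauchy–Schwarz, $0\le\mathbb EV_i/s_i\le\sqrt{(2d+1)/n}\le z/2$ for every $i$. So, with probability at least $1-2M\bar\Phi(z/2)$, all the intervals contain $0$ and $\hat\imath=M$. This probability tends to one, because $M\le\log_2\tau$ and $n$ is fixed.

Both kernels satisfy $\|w^{(M)}\|_\infty\le2\|w^{(M)}\|/\sqrt{k_M}$. Hence $\mathbb EV_M/s_M\le2(2d+1)/\sqrt{nk_M}\le2$. It follows that $q_t\ge\bar\Phi(2)-o(1)$. Summing over these tokens proves the claim.

**Conclusion.** By Step 3, either $k_1\ge c_0n\log\lambda$ or $z^2\ge c_0\log\lambda$. In the first case, Step 2 gives $\mathcal E(0)\ge cn\sqrt{\log\lambda}$. In the second, Steps 1 and 4 give the same bound. On a wide grid only the second case can occur for large $\tau$, and Step 4 gives $\mathcal E(0)\ge cn\log\lambda$. ∎

### A.8 Proof of Corollary 4.7

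Let $\alpha_t=2/\sum_{l=1}^Lw_{l-t}$. The denominator lies between $W(k)/2$ and $W(k)$, so any two values of $\alpha_t$ differ by a factor of at most $2$. By (4), (6) and $s\le2$, we can write
$$\frac{2(\widehat S_t-\eta_0)}{\Delta}=\theta_tm_t+\langle a_t,\varepsilon\rangle,\qquad m_t\ge\alpha_tu_{d_t},\qquad\|a_t\|\le\alpha_t ,$$
where $m_t$ is deterministic and $a_t$ has nonnegative entries.

For a human token $t$ and an LLM token $t'$, nonnegativity gives
$$\|a_t-a_{t'}\|^2\le\alpha_t^2+\alpha_{t'}^2\le5\min(\alpha_t,\alpha_{t'})^2 .$$
Under (SG), it follows that
$$\mathbb P(\widehat S_t\ge\widehat S_{t'})\le\exp\{-(u_{d_t}+u_{d_{t'}})^2/10\}\le\exp\{-u_{d_t}^2/10\}\,\exp\{-u_{d_{t'}}^2/10\}.$$
The expected number of wrongly ranked pairs is thus at most $\big(\sum_t\exp\{-u_{d_t}^2/10\}\big)^2$. The argument for (7), with $e^{-u^2/10}$ in place of $Q$ and $F(x)=\log(1+x)$, gives
$$\sum_t\exp\{-u_{d_t}^2/10\}\le J\Big(1+2h\int_0^\infty e^{u-u^2/10}\,du\Big)+Le^{-U^2/10}.$$
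Since $A\le1$ and $\beta\le\frac12$, we have $h\le n$. This proves the finite-sample bound.

For alternating labels, $J=L/\tau$ and $N_0=N_1=L/2$, which gives the first item. The other two follow from the AUC bound in Lemma A.1(i). Indeed, Section A.6 shows that $\mathcal E(0)\ge\Sigma\ge c_Kn\sqrt{\log\lambda}$ for a classical kernel, and Section A.7 shows that $\mathcal E(0)\ge cn\log\lambda$ on a wide grid. ∎
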